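# A short convergence proof for an exact penalty global optimization algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short direct proof of the theorem of Lucidi and Rinaldi that their exact penalty algorithm changes its penalty parameter finitely often and accumulates only at global minimizers. We keep their Hölder and growth assumptions, together with two conventions on neighborhoods that their proof uses and without which the theorem is false. The feasible set need only be closed. The argument also covers the mixed-integer version of the algorithm, provided that rounding preserves feasibility and the Hölder exponent is at least one.

**Keywords** Exact penalty functions · Global optimization · Mixed-integer programming · Convergence analysis

## 1 Introduction

Integrality constraints can often be removed from an optimization problem at the price of a penalty term in the objective. The idea goes back to Raghavachari [9] for zero-one linear programs. It was carried over to nonlinear problems in [6], and to a wider family of penalty terms in [7]. These results say that the penalized problem has the right solutions once the penalty parameter $\varepsilon$ is below a threshold, which is usually unknown.

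In [8], Lucidi and Rinaldi proposed the EXP algorithm, which needs no knowledge of the threshold. It solves the penalized problem approximately, and then uses a test to decide whether to reduce $\varepsilon$ or to ask for more accuracy. Their main result [8, Theorem 2] states that all accumulation points of the iterates solve the original problem. Related schemes for nonlinear constraints are studied in [1,2], and the algorithm is adapted to PDE-constrained problems in [4,5].

The only proof of the general theorem known to us is the one in [8]. It first establishes feasibility of limit points by three arguments by contradiction on subsequences. Two of these concern the case $\varepsilon^k\to0$, which a fourth such argument then excludes. A passage to the limit in the penalized objective finally gives optimality.

In this work, we replace this analysis by two estimates. The first shows that the test cannot succeed when $\varepsilon$ is small, so the case $\varepsilon^k\to0$ never has to be studied. The second bounds infeasibility and suboptimality together. We use no argument by contradiction, no compactness, no continuity of the penalty term and no equivalence theorem.

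The ingredients come from earlier work. The comparison between the growth of the penalty and the Hölder constant of the objective underlies [6,7] and appears in [8, (16)–(18)]. A failed test is combined with approximate minimality in [8, (9)–(11)]. Bounding the penalty by comparison with a feasible point is classical (see, e.g. the proof of [3, Lemma 3]). Our contribution is to apply these comparisons to a single iterate rather than to a limit point, and to take the one remaining limit along feasible points, where the penalty cancels.

Sect. 2 fixes the assumptions, and Sect. 3 contains the algorithm and the complete proof. Sect. 4 treats mixed-integer problems. The examples of Sect. 5 show that neither the two conventions nor the two restrictions made in Sect. 4 can be dropped.

## 2 The general setting

Let $W\subseteq X\subseteq\mathbb R^n$, with $W$ nonempty and closed, and let $\|\cdot\|$ be any norm. This includes the setting of [8], where $W$ and $X$ are compact. Given real-valued functions $f$ and $\varphi(\cdot,\varepsilon)$, $\varepsilon>0$, on $\mathbb R^n$, we study the problem

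$$\min_{x\in W} f(x) \tag{1}$$

through its penalized relaxation

$$\min_{x\in X} P(x,\varepsilon),\qquad P(x,\varepsilon)=f(x)+\varphi(x,\varepsilon). \tag{2}$$

The two assumptions of [8] are as follows.

**Assumption 1** The function $f$ is bounded on $X$. For some open set $A\supseteq W$ and some $\alpha,L>0$,

$$|f(x)-f(y)|\le L\|x-y\|^\alpha\qquad\forall\,x,y\in A. \tag{3}$$

**Assumption 2**

(i) For each $\varepsilon>0$, the function $\varphi(\cdot,\varepsilon)$ is constant on $W$.

(ii) There are $\hat\varepsilon>0$, $\hat L>L$ and a neighborhood $S(z)$ of each $z\in W$ with

$$\varphi(x,\varepsilon)-\varphi(z,\varepsilon)\ge\hat L\|x-z\|^\alpha\qquad\forall\,x\in S(z)\cap(X\setminus W),\quad\forall\,\varepsilon\in(0,\hat\varepsilon]. \tag{4}$$

Moreover, some point $\hat x$ outside $S=\bigcup_{z\in W}S(z)$ satisfies

$$\lim_{\varepsilon\to0}\,[\varphi(\hat x,\varepsilon)-\varphi(z,\varepsilon)]=+\infty\qquad\forall\,z\in W, \tag{5}$$

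$$\varphi(x,\varepsilon)\ge\varphi(\hat x,\varepsilon)\qquad\forall\,x\in X\setminus S,\quad\forall\,\varepsilon>0. \tag{6}$$

## 3 Convergence of the exact penalty algorithm

In our notation, the algorithm of [8] reads as follows.

> **EXP Algorithm**
>
> **Data.** $\varepsilon^0,\delta^0,\beta>0$, $\sigma\in(0,1)$, and the exponent $\alpha$ of (3). For $k=0,1,2,\dots$, perform two steps.
>
> **Step 1.** Find $x^k\in X$ with
> $$P(x^k,\varepsilon^k)\le P(x,\varepsilon^k)+\delta^k\qquad\forall\,x\in X. \tag{7}$$
>
> **Step 2.** If $x^k\notin W$, take $z^k\in W$ minimizing the distance from $x^k$ to $S(z^k)$, and test whether
> $$P(x^k,\varepsilon^k)-P(z^k,\varepsilon^k)\le\beta\varepsilon^k\|x^k-z^k\|^\alpha. \tag{8}$$
> If $x^k\notin W$ and (8) holds, put $(\varepsilon^{k+1},\delta^{k+1})=(\sigma\varepsilon^k,\delta^k)$. Otherwise put $(\varepsilon^{k+1},\delta^{k+1})=(\varepsilon^k,\sigma\delta^k)$.

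When $x^k\in W$, we write $z^k=x^k$. Two conventions are implicit in [8], and we state them explicitly.

**(C1)** Each neighborhood $S(z)$ is contained in $A$.

**(C2)** If $x^k\in S$, then $x^k\in S(z^k)$.

The first is used in [8, (13)], and the second in the sentence leading to [8, (14)]. Convention (C2) only settles ties between sets at distance zero from $x^k$. It holds automatically if the sets $S(z)$ are closed or have pairwise disjoint closures. Examples 1 and 2 below show that the theorem needs both conventions.

We first show that the penalty parameter settles.

**Lemma 1** *Under Assumptions 1 and 2 and conventions (C1) and (C2), the sequence $\{\varepsilon^k\}$ of the EXP Algorithm is eventually constant.*

*Proof* Let $M=\sup_Xf-\inf_Xf$. By (5) and Assumption 2(i), we can fix $\varepsilon_*\in(0,\hat\varepsilon]$ such that $\beta\varepsilon_*<\hat L-L$ and $\varphi(\hat x,\varepsilon)-\varphi(z,\varepsilon)>M+\delta^0$ for all $z\in W$ and $\varepsilon\in(0,\varepsilon_*]$.

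Consider an iteration with $\varepsilon^k\le\varepsilon_*$ and $x^k\notin W$. Taking $x=z^k$ in (7) and using $\delta^k\le\delta^0$, we get

$$\varphi(x^k,\varepsilon^k)\le\varphi(z^k,\varepsilon^k)+M+\delta^0<\varphi(\hat x,\varepsilon^k).$$

Thus $x^k\in S$ by (6), and so $x^k\in S(z^k)\subseteq A$ by (C2) and (C1). Now (3) and (4) give

$$P(x^k,\varepsilon^k)-P(z^k,\varepsilon^k)\ge(\hat L-L)\|x^k-z^k\|^\alpha>\beta\varepsilon^k\|x^k-z^k\|^\alpha, \tag{9}$$

so (8) fails. Hence $\varepsilon^k$ is multiplied by $\sigma$ only while it exceeds $\varepsilon_*$, and this can happen only finitely often. □

The main result now follows from one inequality.

**Theorem 1** *Under Assumptions 1 and 2 and conventions (C1) and (C2), all accumulation points of the iterates $x^k$ of the EXP Algorithm are global minimizers of Problem (1).*

*Proof* By Lemma 1, for all large $k$ we have $\varepsilon^k=\bar\varepsilon>0$ and $\delta^{k+1}=\sigma\delta^k$. In particular, $\delta^k\to0$. For these $k$, either $x^k=z^k$ or (8) fails. Together with (7), this gives

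$$P(z^k,\bar\varepsilon)+\beta\bar\varepsilon\|x^k-z^k\|^\alpha\le P(x^k,\bar\varepsilon)\le P(w,\bar\varepsilon)+\delta^k\qquad\forall\,w\in W.$$

The penalty takes the same value at $z^k$ and at $w$, so

$$f(z^k)+\beta\bar\varepsilon\|x^k-z^k\|^\alpha\le f(w)+\delta^k\qquad\forall\,w\in W. \tag{10}$$

The choice $w=z^k$ shows that $\|x^k-z^k\|\to0$. Any accumulation point $\bar x$ of $\{x^k\}$ is therefore an accumulation point of $\{z^k\}$, and so lies in the closed set $W$. Since $f$ is continuous on $W$ by (3), inequality (10) yields $f(\bar x)\le f(w)$ for every $w\in W$. □

**Remark 1** The proof is quantitative. Let $N\ge0$ be the least integer with $\sigma^N\varepsilon^0\le\varepsilon_*$. The penalty parameter is reduced at most $N$ times, and at all remaining iterations (10) holds with $\varepsilon^k$ in place of $\bar\varepsilon$. Hence, for all but at most $N$ indices $k$,

$$\Big[f(z^k)-\inf_Wf\Big]+\beta\sigma^N\varepsilon^0\|x^k-z^k\|^\alpha\le\sigma^{k-N}\delta^0.$$

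## 4 Convergence for mixed-integer problems

Let $C\subset\mathbb R^n$ be nonempty, compact and convex, with $l_i\le x_i\le u_i$ on $C$. For $I_z\subseteq\{1,\dots,n\}$, set

$$X=C,\qquad W=\{x\in C:\ x_i\in\mathbb Z,\ i\in I_z\}.$$

The penalty terms [8, (24), (25)] can be written as

$$\varphi(x,\varepsilon)=\sum_{i\in I_z}\ \min_{d\in\mathbb Z\cap[l_i,u_i]}h_\varepsilon(|x_i-d|), \tag{11}$$

where $h_\varepsilon(t)=\log(t+\varepsilon)$, or $h_\varepsilon(t)=(t+\varepsilon)^p/\varepsilon$ with $0<p<1$. Let $[x]_R$ be obtained from $x$ by rounding each coordinate in $I_z$ to a nearest integer. The EXP-MIP Algorithm of [8] is the EXP Algorithm with the choice $z^k=[x^k]_R$.

Theorem 1 cannot simply be quoted here, because (4) may fail when there are continuous variables. For instance, take $C=[0,1]^2$, $I_z=\{1\}$, $z=(0,0)$ and $x=(t,s)$, with $s>0$ small and fixed. As $t\downarrow0$, the left side of (4) tends to zero and the right side does not. Our argument, however, needs a growth estimate only between a point and its rounding.

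**Proposition 1** *Let $\varphi$ be given by (11), let Assumption 1 hold with $\alpha\ge1$, and suppose that $[x]_R\in C$ for all $x\in C$. Then the sequence $\{\varepsilon^k\}$ of the EXP-MIP Algorithm is eventually constant.*

*Proof* There is a constant $K$ such that

$$|f(x)-f(z)|+\beta\varepsilon^0\|x-z\|^\alpha\le K\|x-z\|_1\qquad\forall\,x\in C,\ z\in W. \tag{12}$$

For $x\in A$, this follows from (3), since $\alpha\ge1$ and $C$ is bounded. For $x\notin A$, the left side is bounded, while $\|x-z\|_1$ is bounded away from zero because $W$ is compact and $A$ is open.

Let $x\in C\setminus W$ and $z=[x]_R\in W$. Since $h_\varepsilon$ is increasing, the minima in (11) are attained at $d=z_i$. Since $h_\varepsilon$ is concave and $|x_i-z_i|\le1/2$,

$$\varphi(x,\varepsilon)-\varphi(z,\varepsilon)\ge2\,[h_\varepsilon(1/2)-h_\varepsilon(0)]\,\|x-z\|_1.$$

For both choices of $h_\varepsilon$, the coefficient on the right tends to $+\infty$ as $\varepsilon\to0$. It thus exceeds $K$ for all $\varepsilon$ below some positive threshold. By (12), test (8) fails whenever $\varepsilon^k$ is below this threshold, so $\varepsilon^k$ is reduced only finitely often. □

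**Corollary 1** *Under the hypotheses of Proposition 1, all accumulation points of the iterates of the EXP-MIP Algorithm are global minimizers of $f$ on $W$.*

*Proof* The set $W$ is closed, $z^k\in W$ for all $k$, and $\varphi(\cdot,\varepsilon)=|I_z|\,h_\varepsilon(0)$ on $W$. The proof of Theorem 1 therefore applies, with Proposition 1 in place of Lemma 1. □

The hypotheses hold, with $\alpha=1$, when $C$ is a box with integer bounds on the integer variables and $f$ is Lipschitz near $C$. The statement of [8, Corollary 1] contains neither the restriction on rounding nor the one on $\alpha$. Examples 3 and 4 show that it can fail without either of them.

## 5 Examples

In all four examples $n=1$ and $\beta=1$. In the first two, Assumptions 1 and 2 hold with $\alpha=L=1$ and $\hat L=2$.

**Example 1** (Only (C1) fails.) Let $X=\{0,1,2\}$, $W=\{0\}$, $A=(-\frac12,\frac12)$, $S(0)=(-\frac32,\frac32)$ and $\hat x=2$. Let $f(1)=-3$ and $f=0$ elsewhere, and let $\varphi(\cdot,\varepsilon)$ take the values $0,2,1/\varepsilon$ at $0,1,2$. The infeasible point $1$ solves (2) for every $\varepsilon$, so the algorithm may return $x^k=1$ for all $k$.

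**Example 2** (Only (C2) fails.) Let $X=\{0,2,3,4\}$, $W=\{0,3\}$, $A=\mathbb R$, $S(0)=(-2,2)$, $S(3)=(\frac32,\frac72)$ and $\hat x=4$. Let $f(x)=-x$ and $\delta^0=4$, and let $\varphi(\cdot,\varepsilon)$ take the values $0,2,0,1/\varepsilon$ at $0,2,3,4$. The infeasible point $x^k=2$ satisfies (7) when $\delta^k=4$. Its distance from $S(0)$ is zero, so $z^k=0$ is allowed. The left side of (8) is then zero, $\delta^k$ stays equal to $4$, and the same choice can be made forever.

In the last two examples we run the EXP-MIP Algorithm with $I_z=\{1\}$, $l_1=0$, $u_1=1$ and $h_\varepsilon(t)=\log(t+\varepsilon)$.

**Example 3** (Rounding leaves $C$.) Let $C=[0,\frac34]$, $f(x)=-4x$, $\alpha=1$ and $\varepsilon^0=\frac14$. The function $P(\cdot,\frac14)$ is decreasing on $C$, so we may take $x^0=\frac34$, which gives $z^0=1$. The two sides of (8) are $1+\log2$ and $\frac1{16}$, so the test fails. The penalty parameter does not change, and the infeasible point $\frac34$ can be returned forever.

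**Example 4** ($0<\alpha<1$.) Let $C=[0,1]$, $A=(-1,2)$, $f(x)=2x-|1-x|^\alpha$ and $\delta^0=3$. For each $\varepsilon$ we have $P(\cdot,\varepsilon)\ge P(1,\varepsilon)-3$ on $C$. For all sufficiently small $t>0$ we also have

$$P(1-t,\varepsilon)-P(1,\varepsilon)=-2t-t^\alpha+\log(1+t/\varepsilon)<0.$$

We can therefore choose $x^k=1-t_k$ with $0<t_k\to0$ so that (7) and (8) hold at every iteration, with $\delta^k=3$. The iterates converge to $1$, although $f(1)=2>-1=f(0)$.
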